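# Optimal rates of convergence in $L^p$ of the averaged alternating modified reflections method for two conditional expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** With well-chosen parameters, the averaged alternating modified reflections (AAMR) method projects onto the intersection of two subspaces with Friedrichs angle $\theta$ at the rate $1-2\theta+O(\theta^2)$, against $\cos^2\theta$ for alternating projections. We ask what remains of this gain when the projectors are conditional expectations and the error is measured in $L^p$. We find the exact worst-case rate for every $p\in\,]1,\infty[$, and the sharp threshold on the reflection parameter for convergence in norm and, when $p<2$, almost surely. For $p\ne2$ and small angles, the parameters that are optimal in $L^2$ can cause exponential divergence, and no constant parameters do better than $1-O(\theta^2)$. Restarting with varying parameters gives the rate $1-c\,\theta^{\pi/(\pi-\arcsin|1-2/p|)}$. No linear method built from the two projectors has a better exponent.

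## 1 Introduction

The *averaged alternating modified reflections (AAMR) algorithm* of Aragón Artacho and Campoy [1] computes the projection onto an intersection from the projectors onto the individual sets. For two closed subspaces $U,V$, a point $z$, and parameters $\alpha\in\,]0,1]$ and $\beta\in\,]0,1[$, it reads
$$x_{k+1}:=(1-\alpha)x_k+\alpha(2\beta P_{V-z}-I)(2\beta P_{U-z}-I)(x_k),\tag{1}$$
where $P_{U-z}(x)=P_U(x+z)-z$. The *shadows* $P_U(z+x_k)$ approximate $P_{U\cap V}(z)$.

In [2], the same authors expressed the rate of (1) in a Euclidean space through the Friedrichs angle $\theta$. They found the best parameters and the best rate to be
$$\alpha=1,\qquad \beta=\frac1{1+\sin\theta},\qquad \gamma=\frac{1-\sin\theta}{1+\sin\theta}.\tag{2}$$
The number of iterations is thus of order $1/\theta$, while alternating projections (AP) need order $1/\theta^2$. They also showed that, for $x_0=0$, the shadows are those of the generalized alternating projections (GAP) method studied in [9]. Later work covers manifolds and polynomial acceleration [10, 18], again in the Euclidean norm.

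We ask whether this gain depends on the norm. The question has a canonical setting: $U$ and $V$ consist of the functions that are measurable with respect to two $\sigma$-algebras. Then $P_U$ and $P_V$ are conditional expectations, so they are contractions of every $L^p$, and (1) makes sense for $z\in L^p$. For $\alpha=1$, the linear part of (1) is the residual map of over-relaxed backfitting (cf. [5]).

For AP this setting is classical. Convergence in norm and almost surely was proved by Burkholder and Chow [6] in $L^2$, and by Stein [16] and Rota [15] in $L^p$, $1<p<\infty$. There are extensions to convex combinations of products of projections [3, 4, 7], which cover GAP when $\beta\le\frac12$. Acceleration requires $\beta>\frac12$, where negative coefficients appear. We know of no earlier analysis of that range in $L^p$.

The answer is governed by the constant
$$M_p:=\max_{0\le x\le1}\frac{|x^{p-1}-x|}{1+x^p},$$
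which also occurs in the study of the numerical index of $L^p$ [13]. For $p\neq2$ we prove the following.

- The worst-case rate of AAMR in $L^p$ is given by an exact formula, which is in closed form for $\alpha=1$ (Theorem 3.2).
- The parameters (2) have a worst-case rate below one if and only if $\sin\theta>M_p$. No constant parameters achieve a rate better than $1-O(\theta^2)$ (Theorem 3.3).
- For $\alpha=1$ and $x_0=0$, with no assumption on the angle, the shadows converge in $L^p$ and almost surely if $\beta<1/(1+M_p)$. They can be unbounded in $L^p$ if $\beta>1/(1+M_p)$ (Theorem 3.4).
- Restarted AAMR with varying $\beta$ achieves the rate $1-c\,\theta^{\pi/(\pi-\arcsin|1-2/p|)}$, and this exponent is optimal among all linear methods (Theorem 4.1).

The main step is to determine exactly which complex numbers can play, in $L^p$, the role of the cosines of the principal angles (Theorem 3.1).

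Several ingredients are classical. Reducing a numerical range estimate to an inequality in two complex variables, and the angle $\arcsin|1-2/p|$, come from the work of Liskevich and Perelmuter on symmetric Markov semigroups [12]. The ellipses below are those that describe $L^p$ spectra on homogeneous trees [11]. The passage from a spectral ellipse to a relaxation parameter is Young's theory of over-relaxation [17, Chapter 6], and conformal maps are a standard tool for polynomial methods [8]. What we add at the spectral level is that the union of these ellipses is extremal among all pairs of $\sigma$-algebras with a given angle.

Section 2 fixes the notation and collects auxiliary results. Section 3 contains the analysis of the rate. Section 4 compares AAMR with other methods and studies restarts. Section 5 lists what is left open.

## 2 Preliminaries

Throughout, $1<p<\infty$, $p\ne2$, and
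$$\delta:=|1-2/p|\in\,]0,1[,\qquad \varphi:=\arcsin\delta .$$
These numbers do not change when $p$ is replaced by its conjugate $p'$. Functions are complex-valued. The letters $c,C$ denote positive constants that depend only on $p$, unless stated otherwise.

**Definition 2.1.** A *pair* consists of a probability space and two subspaces $U=L^2(\mathcal U)$ and $V=L^2(\mathcal V)$, where $\mathcal U,\mathcal V$ are sub-$\sigma$-algebras containing the null sets. We write $G:=P_{U\cap V}$ for the conditional expectation given $\mathcal U\cap\mathcal V$. For $\theta\in[0,\frac\pi2[$, the class $\mathcal P(\theta)$ consists of the pairs whose Friedrichs angle is at least $\theta$; that is,
$$|\langle u,v\rangle|\le\cos\theta\,\|u\|_2\|v\|_2\quad\text{for all }u\in U,\ v\in V\text{ with }Gu=Gv=0 .$$

Give $X_p:=L^p(\mathcal U)\times L^p(\mathcal V)$ the norm $(\|u\|_p^p+\|v\|_p^p)^{1/p}$, and define
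$$Q(u,v):=(P_Uv,\,P_Vu),\qquad X_p^0:=\{(u,v)\in X_p: Gu=Gv=0\}.$$
The subspace $X^0_p$ is invariant under $Q$. Its dual is $X^0_{p'}$, on which the transpose of $Q$ is again $Q$. For a pair in $\mathcal P(\theta)$, the operator $Q$ is self-adjoint on $X_2^0$ with norm at most $\cos\theta$.

**Fact 2.1.** For every pair and every $z\in L^p$, one has $(P_UP_V)^kz\to Gz$ in $L^p$ and almost surely.

*Proof.* See [15, 16]. ∎

**Fact 2.2 (Bernstein's lemma).** Let $K\subset\mathbb C$ be compact, and let $\Phi$ map its complement in the Riemann sphere conformally onto the exterior of the closed unit disc, with $\Phi(\infty)=\infty$. Then every polynomial $\psi$ of degree at most $n$ satisfies $|\psi(\mu)|\le|\Phi(\mu)|^n\max_K|\psi|$ for $\mu\notin K$.

*Proof.* See [14, Section 5.5]. ∎

### 2.1 The AAMR operator for two conditional expectations

The linear part of (1) is
$$T_{\alpha,\beta}:=(1-\alpha)I+\alpha(2\beta P_V-I)(2\beta P_U-I).$$
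Put $\rho:=2\beta-1$ and $t:=(1-\beta)/\beta$, so that $\beta=1/(1+t)$. For $\mu\in\mathbb C$, the roots of $\zeta^2-2\beta\mu\zeta+\rho=0$ are
$$\zeta_\pm(\mu)=\frac{\mu\pm\sqrt{t^2-1+\mu^2}}{1+t}.\tag{3}$$
Let $r_\beta(\mu):=\max|\zeta_\pm(\mu)|$. This function is jointly continuous in $\beta$ and $\mu$, is even in $\mu$, and is at least $\sqrt{|\rho|}$. For $x,y\ge0$, let $E[x,y]$ be the filled, possibly degenerate, ellipse centred at $0$ with horizontal semiaxis $x$ and vertical semiaxis $y$.

**Lemma 2.1.** If $x,y\ge0$ and $x^2-y^2=1-t^2$, then
$$E[x,y]=\Big\{\mu: r_\beta(\mu)\le\frac{x+y}{1+t}\Big\}.$$
Moreover, $r_\beta<1$ exactly in the interior of $E[1,t]$.

*Proof.* Let $r>0$ with $r^2\ge|\rho|$. Then $r_\beta(\mu)=r$ if and only if $\mu=(\zeta+\rho/\zeta)/(2\beta)$ for some $\zeta$ with $|\zeta|=r$. These points form the ellipse with semiaxes $x=(r+\rho/r)/(2\beta)$ and $y=(r-\rho/r)/(2\beta)$. Both semiaxes increase with $r$, and they satisfy $x^2-y^2=1-t^2$ and $r=\beta(x+y)$. ∎

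Define polynomials by $q_{-1}=0$, $q_0=1$ and $q_{n+1}(\mu)=2\beta\mu\, q_n(\mu)-\rho\, q_{n-1}(\mu)$. Thus $q_n=\sum_{j=0}^n\zeta_+^j\zeta_-^{n-j}$, and $q_n$ has the parity of $n$. Set $\psi_k(\mu):=q_{2k}(\mu)-\rho\mu\, q_{2k-1}(\mu)$. Since $|\rho|\le r_\beta$,
$$|\psi_k(\mu)|\le(4k+1)\,r_\beta(\mu)^{2k}\quad\text{for }|\mu|\le1 .\tag{4}$$

**Proposition 2.1.** Let $\alpha=1$ and $x_0=0$, and write $S_kz:=P_U(z+x_k)$. Then $GS_k=S_kG=G$ and
$$(S_kz,0)=q_{2k}(Q)(P_Uz,0)-\rho\,q_{2k-1}(Q)(0,P_Vz).\tag{5}$$
In particular, $(S_ku,0)=\psi_k(Q)(u,0)$ for $u\in L^p(\mathcal U)$.

*Proof.* Let $P_n:=P_U$ for even $n$ and $P_n:=P_V$ for odd $n$. Put $w_0:=z$, $y_n:=P_nw_n$ and $w_{n+1}:=2\beta y_n-w_n+2(1-\beta)z$. Then $w_{2k}=z+x_k$, and $w_{n+1}-w_{n-1}=2\beta(y_n-y_{n-1})$ for $n\ge1$. Applying $P_{n+1}=P_{n-1}$ gives
$$y_{n+1}=2\beta P_{n+1}y_n-\rho\, y_{n-1}.$$
This also holds for $n=0$ if $y_{-1}:=P_Vz$. All the assertions follow by induction. ∎

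### 2.2 A family of ellipses

For $s\in[0,\infty]$, let
$$a(s):=\frac{\cosh\delta s}{\cosh s},\qquad b(s):=\frac{\sinh\delta s}{\cosh s},\qquad \mathcal E(s):=E[a(s),b(s)],$$
where $a(\infty)=b(\infty)=0$. For finite $s$, one has $\mathcal E(s)=\{\cosh w/\cosh s:|\operatorname{Re}w|\le\delta s\}$. Given $\theta\in[0,\frac\pi2[$, define $s_\theta\geq0$ by $\cos\theta=1/\cosh s_\theta$, so that $\sin\theta=\tanh s_\theta$, and set
$$\Sigma(\theta):=\bigcup_{s\ge s_\theta}\mathcal E(s).$$

**Lemma 2.2.** The following hold.

1. The set $\mathcal K:=\{(1/\cosh s,\mu):s\in[0,\infty],\ \mu\in\mathcal E(s)\}$ is compact and convex. Hence so is $\Sigma(\theta)$.
2. The function $a$ is strictly decreasing. The function $b$ increases strictly up to a point $s_p$ and then decreases strictly, and $b(s_p)=M_p<\delta$.
3. For $0<s<\infty$, the tangents from $1$ to $\mathcal E(s)$ touch it at the points $1-(1-a(s)^2)(1\pm i\tan\varphi(s))$, where $\sin\varphi(s)=\sinh\delta s/\sinh s<\delta$.
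4. Every $\mu\in\Sigma(0)\setminus\{\pm1\}$ satisfies $|\arg(1\pm\mu)|\le\varphi$, $\ |\arg(1-\mu^2)|\le\varphi$ and $|\mu|\le1-c|1-\mu^2|$.

*Proof.* Since $x\coth x$ is increasing, the quotient $\sinh\delta s/\sinh s$ decreases strictly from its limit $\delta$ at $0$.

(1) The function $F(x):=\cosh(\delta\operatorname{arcosh}x)$ has $F'(\cosh s)=\delta\sinh\delta s/\sinh s$, so it is concave. In the variable $\eta=1/\cosh s$, the function $a=\eta F(1/\eta)$ is therefore concave, and it is continuous on $[0,1]$. As $a^2-b^2=\eta^2$, the support function of $\mathcal E(s)$ in the direction $e^{i\omega}$ is
$$\sqrt{(a-\eta\sin\omega)(a+\eta\sin\omega)}.$$
This is a geometric mean of two nonnegative concave functions of $\eta$, so it is concave and continuous. Hence $\mathcal K$ is convex and compact. The set $\Sigma(\theta)$ is a projection of $\mathcal K\cap\{\eta\le\cos\theta\}$.

(2) The logarithmic derivative of $a$ is $\delta\tanh\delta s-\tanh s<0$. That of $b$ is $\delta\coth\delta s-\tanh s$, which decreases from $+\infty$ to $\delta-1<0$. The substitution $x=e^{-2s/p}$ gives $\max b=M_p$. Also, $b(s)<\delta\tanh s$ for $s>0$.

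(3) The points of tangency are $a^2\pm ib\sqrt{1-a^2}$. Thus $\sin\varphi(s)=b/\sqrt{1-a^2+b^2}=b/\tanh s$.

(4) The first bound follows from (3) and symmetry. The second holds because $\arg(1-\mu)$ and $\arg(1+\mu)$ have opposite signs. The third follows from the first near $\pm1$. Elsewhere it follows by compactness, since $\Sigma(0)\setminus\{\pm1\}$ lies in the open unit disc. ∎

Define $\theta_p\in\,]0,\frac\pi2[$ by $\sin\theta_p=\tanh s_p$. The half-width and half-height of $\Sigma(\theta)$ are
$$a_\theta:=a(s_\theta),\qquad b_\theta:=\begin{cases}M_p,&\text{if }\theta\le\theta_p;\\ b(s_\theta),&\text{if }\theta\ge\theta_p.\end{cases}$$
We also put $\xi_\theta:=1-a_\theta^2$, and note that $\xi_\theta=(1-\delta^2)\theta^2+O(\theta^4)$.

The extremal examples are built as follows. For $s>0$, give $\{0,1,2,\dots\}$ the probability $\mathbb P(n)=(1-e^{-2s})e^{-2sn}$. Let $C_0:=\{0\}$ and $C_j:=\{j-1,j\}$ for $j\ge1$. Let $\mathcal U$ be generated by the blocks $C_j$ with $j$ even, and $\mathcal V$ by those with $j$ odd. We call this the *geometric pair* with parameter $s$.

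**Lemma 2.3.** The geometric pair belongs to $\mathcal P(\theta)$ whenever $s\ge s_\theta$. If $p<2$, every interior point $\mu$ of $\mathcal E(s)$ is an eigenvalue of $Q$ on $X_p^0$, with an eigenvector $(u,v)$ such that $u\ne0$. If $\mu=iy$ with $y>0$, then $u$ can be taken real and nowhere zero.

*Proof.* Identify $(u,v)$ with the sequence $f$ whose term $f(j)$ is the value on $C_j$ of $u$ for even $j$, and of $v$ for odd $j$. Then $\|f\|_p^p=\sum_j\mathbb P(C_j)|f(j)|^p$ and
$$(Qf)(0)=f(1),\qquad (Qf)(j)=\frac{e^{s}f(j-1)+e^{-s}f(j+1)}{2\cosh s}\quad(j\ge1).$$
Suppose that $f(0)=0$, and put $g_j:=\mathbb P(C_j)^{1/2}|f(j)|$. Then
$$\langle Qf,f\rangle\le2\sum_{n\ge1}\mathbb P(n)|f(n)f(n+1)|=\frac1{\cosh s}\sum_{n\ge1}g_ng_{n+1}\le\frac{\|f\|_2^2}{\cosh s}.$$
This holds on a hyperplane, so the spectral subspace of $Q$ on $X_2$ for the interval $]1/\cosh s,1]$ has dimension at most one. It therefore consists of the constants. Hence $2\operatorname{Re}\langle u,v\rangle\le(\|u\|_2^2+\|v\|_2^2)/\cosh s$ on $X_2^0$, which proves the first assertion.

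Let $p<2$ and $\mu=\cosh w/\cosh s$, with $|\operatorname{Re}w|<\delta s$. The equation $Qf=\mu f$ with $f(0)=1$ is a linear recurrence with characteristic roots $e^{s\pm w}$. Since $p(s+|\operatorname{Re}w|)<2s$, its solution belongs to $X_p$. The relations $Gv=\mu Gu$ and $Gu=\mu Gv$, with $\mu^2\neq1$, show that it belongs to $X_p^0$. If $\mu=iy$ with $y>0$, induction gives $i^{-j}f(j)>0$ for all $j$. ∎

## 3 Convergence rate analysis

In $L^2$, the spectrum of $Q$ on $X_2^0$ lies in $[-\cos\theta,\cos\theta]$. The first theorem identifies the set that replaces this interval in $L^p$.

**Theorem 3.1.** Let $\theta\in\,]0,\frac\pi2[$.

1. For every pair, $\sigma(Q|X_p)\subseteq\Sigma(0)$, and $\|(\mu-Q)^{-1}\|_p\le1/d(\mu,\Sigma(0))$ for $\mu\notin\Sigma(0)$.
2. For every pair in $\mathcal P(\theta)$, one has $\sigma(Q|X_p^0)\subseteq\Sigma(\theta)$.
3. There is a pair in $\mathcal P(\theta)$, independent of $p$, for which $\sigma(Q|X_p^0)=\Sigma(\theta)$.

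*Proof.* The boundary of a spectrum consists of approximate eigenvalues. Hence a compact convex set that contains all the approximate eigenvalues contains the whole spectrum.

For a unit vector $f=(u,v)\in X_p$, define
$$\eta(f):=2\,\mathbb E|uv|^{p/2},\qquad \lambda(f):=\mathbb E\big[v\,\bar u|u|^{p-2}+u\,\bar v|v|^{p-2}\big].$$
The vector $(\bar u|u|^{p-2},\bar v|v|^{p-2})$ has norm one in $X_{p'}$. Its pairings with $f$ and $Qf$ are $1$ and $\lambda(f)$. Therefore
$$|\lambda(f)-\mu|\le\|(Q-\mu)f\|_p\quad\text{for all }\mu\in\mathbb C.\tag{6}$$
At a point where $uv\ne0$, write $v/u=e^{2s/p+i\omega}$ with $s,\omega\in\mathbb R$. Then
$$\frac{\big(2|uv|^{p/2},\ v\bar u|u|^{p-2}+u\bar v|v|^{p-2}\big)}{|u|^p+|v|^p}=\left(\frac1{\cosh s},\ \frac{\cosh\big((2/p-1)s+i\omega\big)}{\cosh s}\right)\in\mathcal K .$$
Where exactly one of $u,v$ vanishes, the left-hand side is $(0,0)\in\mathcal K$. Average with respect to the probability measure $(|u|^p+|v|^p)\,d\mathbb P$. By Lemma 2.2(1),
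$$(\eta(f),\lambda(f))\in\mathcal K.\tag{7}$$
In particular, $\lambda(f)\in\Sigma(0)$. Together with (6), this proves (1).

To prove (2), we may assume by duality that $p>2$. Take unit vectors $f_n=(u_n,v_n)\in X_p^0$ with $(u_n',v_n'):=(Q-\mu)f_n\to0$. The interval $[-\cos\theta,\cos\theta]$ lies in $\Sigma(\theta)$, so suppose that $\mu$ is at distance $d>0$ from it.

By self-adjointness, $d\|f\|_2\le\|(Q-\mu)f\|_2$ on $X_2^0$. Apply this to $f=\mathbf 1_Df_n$ for every $D\in\mathcal U\cap\mathcal V$. Multiplication by $\mathbf 1_D$ commutes with $Q$ and $G$, so
$$d^2\,G|u_n|^2\le G\big(|u_n'|^2+|v_n'|^2\big)\quad\text{almost surely}.$$
As $G$ is a contraction of $L^{p/2}$, the functions $m_n:=(G|u_n|^2)^{1/2}$ tend to $0$ in $L^p$.

For $K>0$, the conditional probability of $\{|u_n|>Km_n\}$ is at most $K^{-2}$. Splitting along this event and using the conditional Cauchy–Schwarz inequality, we get
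$$G|u_n|^{p/2}\le(Km_n)^{p/2}+K^{-1}(G|u_n|^p)^{1/2}.$$
Put $g_n:=|u_n|^{p/2}\in U$ and $h_n:=|v_n|^{p/2}\in V$. The last inequality gives $\limsup\|Gg_n\|_2\le1/K$ for every $K$, so $Gg_n\to0$ in $L^2$. Since $\|g_n\|_2^2+\|h_n\|_2^2=1$,
$$\eta(f_n)=2\langle g_n-Gg_n,\,h_n-Gh_n\rangle+2\langle Gg_n,Gh_n\rangle\le\cos\theta+o(1).$$
By (6), $\lambda(f_n)\to\mu$. Now (7) and the compactness of $\mathcal K$ yield $\mu\in\Sigma(\theta)$.

For (3), take the disjoint union of the geometric pairs with $s\in s_\theta+\mathbb Q_{\ge0}$, with positive weights adding up to one. By Lemma 2.3, this pair belongs to $\mathcal P(\theta)$, and for $p<2$ its eigenvalues are dense in $\Sigma(\theta)$. The case $p>2$ follows by duality. ∎

We can now compute the rate of the AAMR operator.

**Theorem 3.2.** Let $\theta\in\,]0,\frac\pi2[$, $\alpha\in\,]0,1]$ and $\beta\in\,]0,1[$. For each pair in $\mathcal P(\theta)$, there is a bounded projection $P$ of $L^p$ onto $\ker P_U\cap\ker P_V$ such that
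$$\lim_{k\to\infty}\|T_{\alpha,\beta}^k-P\|_p^{1/k}\le\gamma_p(\alpha,\beta,\theta),$$
where
$$\gamma_p(\alpha,\beta,\theta):=\max\Big\{1-4\alpha\beta(1-\beta),\ \max_{\mu\in\Sigma(\theta),\,\pm}\big|1-\alpha+\alpha\zeta_\pm(\mu)^2\big|\Big\}.\tag{8}$$
Equality holds for the pair of Theorem 3.1(3). Moreover, with $\beta^\star:=\big(1+\sqrt{1-a_\theta^2+b_\theta^2}\,\big)^{-1}$,
$$\gamma_p(1,\beta,\theta)=\begin{cases}\Big(\beta a_\theta+\sqrt{\beta^2a_\theta^2-2\beta+1}\Big)^2,&\text{if }\beta\le\beta^\star;\\[6pt] \Big(\beta b_\theta+\sqrt{\beta^2b_\theta^2+2\beta-1}\Big)^2,&\text{if }\beta\ge\beta^\star.\end{cases}\tag{9}$$

*Proof.* Define $J:X_p^0\to\ker G$ and $J':\ker G\to X_p^0$ by
$$J(u,v):=u-v,\qquad J'x:=(P_Ux,-P_Vx).$$
Then $J'J=I-Q$, which is invertible on $X^0_p$ because $1\notin\Sigma(\theta)$. We thus have a topological direct sum
$$L^p=\operatorname{ran}G\ \oplus\ J(X_p^0)\ \oplus\ (\ker P_U\cap\ker P_V),$$
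and $J$ is an isomorphism onto the second summand. Let $P$ be the projection onto the third.

The operator $T_{1,\beta}$ equals $\rho^2I$ on the first summand and $I$ on the third. On the second, $T_{1,\beta}J=JW$, where $W(u,v)=(u',v')$ is given by
$$u'=2\beta P_Uv-\rho u,\qquad v'=2\beta P_Vu'-\rho v .$$
For $\zeta\in\mathbb C$,
$$\begin{pmatrix}I&0\\-2\beta P_V&I\end{pmatrix}(\zeta^2-W)=\begin{pmatrix}\zeta^2+\rho&-2\beta P_U\\-2\beta\zeta^2P_V&\zeta^2+\rho\end{pmatrix}.$$
If $\zeta\ne0$, conjugation by $\operatorname{diag}(I,\zeta I)$ turns the right-hand side into $\zeta^2+\rho-2\beta\zeta Q$. If $\zeta=0$, it is invertible for $\rho\ne0$ and nilpotent for $\rho=0$. Hence
$$\sigma(W)=\{\zeta_\pm(\mu)^2:\mu\in\sigma(Q|X_p^0)\}.\tag{10}$$
Since $T_{\alpha,\beta}^k-P=(T_{\alpha,\beta}(I-P))^k$, the first two assertions follow from Gelfand's formula and Theorem 3.1.

For $\alpha=1$, the first term in (8) is $\rho^2\le r_\beta^2$, so $\gamma_p(1,\beta,\theta)=\max_{\Sigma(\theta)}r_\beta^2$. The set $\Sigma(\theta)$ contains $a_\theta$ and $ib_\theta$ and is contained in $E[a_\theta,b_\theta]$. Thus $\Sigma(\theta)\subseteq E[x,y]$ if and only if $x\ge a_\theta$ and $y\ge b_\theta$.

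Among such ellipses with $x^2-y^2=1-t^2$, the smallest has $x=a_\theta$ when $t^2\ge1-a_\theta^2+b_\theta^2$, and $y=b_\theta$ otherwise. By Lemma 2.1, the maximum of $r_\beta$ on $\Sigma(\theta)$ is, respectively,
$$\frac{a_\theta+\sqrt{t^2-\xi_\theta}}{1+t}\qquad\text{or}\qquad\frac{b_\theta+\sqrt{b_\theta^2+1-t^2}}{1+t}.\tag{11}$$
This is (9). ∎

Next we determine how the parameters should be chosen.

**Theorem 3.3.** Let $\theta\in\,]0,\frac\pi2[$.

1. The sign of $\gamma_p(1,\beta,\theta)-1$ is that of $\beta-1/(1+b_\theta)$. In particular, the parameters (2) give $\gamma_p<1$ if and only if $\sin\theta>M_p$, and give $\gamma_p>1$ if $\sin\theta<M_p$.
2. The unique minimizer of $\gamma_p(1,\cdot,\theta)$ is $\beta^\star$, and the minimum is $\big(\beta^\star(a_\theta+b_\theta)\big)^2$.
3. The parameters (2) minimize $\gamma_p(\cdot,\cdot,\theta)$ if and only if $\theta\ge\theta_p$. In that case the minimum is
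$$\Big(\frac{1-\sin\theta}{1+\sin\theta}\Big)^{1-\delta}.$$
4. If $\theta$ is small enough, then $\gamma_p(\alpha,\beta,\theta)\ge1-C\theta^2$ for all $\alpha$ and $\beta$.

*Proof.* Put $y:=\sqrt{t^2-\xi_\theta}<t$. The first expression in (11) is less than one. Its derivative in $t$ has the sign of $(1+t)t/y-a_\theta-y$, which is positive. The second expression decreases strictly in $t$, and it equals one at $t=b_\theta$, which lies in its range of validity. This proves (2) and the first assertion of (1).

The parameters (2) correspond to $t=\sin\theta$. If $\theta\le\theta_p$, then $b_\theta=M_p$. If $\theta\ge\theta_p$, then $\sin\theta\ge\tanh s_p>M_p\ge b_\theta$. This completes (1).

(3) Note that $1-a_\theta^2+b(s_\theta)^2=\sin^2\theta$. If $\theta<\theta_p$, it follows that $\beta^\star<1/(1+\sin\theta)$, so the parameters (2) are not optimal. If $\theta\ge\theta_p$, then $\beta^\star=1/(1+\sin\theta)$, and the rate in item (2) is $e^{-2(1-\delta)s_\theta}$. This is the stated value.

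To see that no other parameters do better, consider
$$\psi(\mu):=\sum_\pm\big(1-\alpha+\alpha\zeta_\pm(\mu)^2\big)^k.$$
It is a polynomial of degree at most $2k$, and $\psi(1)\ge1$ because the roots at $\mu=1$ are $1$ and $\rho$. The exterior map of $\mathcal E(s_\theta)$ is $\Phi(\cosh w/\cosh s_\theta)=e^{w-\delta s_\theta}$, for $\operatorname{Re}w>\delta s_\theta$. Fact 2.2 gives
$$1\le2\,e^{2k(1-\delta)s_\theta}\,\gamma_p(\alpha,\beta,\theta)^k .$$
Take $k$-th roots and let $k\to\infty$.

(4) Let $\mu_0:=\cosh((\delta+i)s_0)/\cosh s_0\in\mathcal E(s_0)$. At the limiting value $t=0$, formula (3) gives
$$\zeta_\pm(\mu_0)^2=1\pm2s_0\sqrt{(\delta+i)^2-1}+O(s_0^2).$$
The radicand is not real, so the root has nonzero real part. Fix $s_0>0$ so small that one of these two numbers has real part greater than one. By continuity, this persists for $t\le t_0$, for some $t_0>0$. Hence $\gamma_p>1$ for every $\alpha$ when $t\le t_0$ and $s_\theta\le s_0$.

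If $t\ge t_0$ and $\xi_\theta\le t_0^2$, then
$$\zeta_+(a_\theta)\ge\frac{(1-\xi_\theta)+(t-\xi_\theta/t)}{1+t}=1-\frac{\xi_\theta}t .$$
Therefore $\gamma_p\ge1-2\xi_\theta/t_0$. ∎

**Corollary 3.1.** Take a pair in $\mathcal P(\theta)$, where $\theta>0$, and suppose that $\gamma_p(\alpha,\beta,\theta)<\nu<1$. Then, for all $z,x_0\in L^p$, the sequence (1) converges in $L^p$, and $\|P_U(z+x_k)-Gz\|_p=O(\nu^k)$.

*Proof.* Since $J'$ is onto, there is $d\in L^p$ with $P_Ud=0$ and $P_Vd=P_V(z-Gz)$. Put $x^*:=Gz-z+2(1-\beta)d$. Then $P_U(z+x^*)=Gz$, and
$$z+(2\beta P_{U-z}-I)x^*=Gz+2(1-\beta)(z-Gz-d).$$
The image of this point under $P_V$ is also $Gz$, so $x^*$ is a fixed point of (1). Hence $x_k-x^*=T_{\alpha,\beta}^k(x_0-x^*)$. Apply Theorem 3.2 and use $P_UP=0$. ∎

The next theorem needs no assumption on the angle. It extends Fact 2.1 to the over-relaxed range.

**Theorem 3.4.** Let $\alpha=1$ and $x_0=0$.

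1. If $\beta<1/(1+M_p)$, then $S_kz\to Gz$ in $L^p$ and almost surely, for every pair and every $z\in L^p$.
2. If $\beta>1/(1+M_p)$, then for the geometric pair with parameter $s_p$ there is $z\in L^p$ with $\sup_k\|S_kz\|_p=\infty$. When $p<2$, one can choose $z$ so that $|S_kz|\to\infty$ exponentially at every point.

*Proof.* (1) In this proof the constants may depend on $\beta$. The hypothesis says that $t>M_p$.

By Lemma 2.2, $\Sigma(0)=\{x+iy:|x|\le1,\ |y|\le h(x)\}$, where $h$ is even and concave, and
$$M_p(1-|x|)\le h(x)\le(1-|x|)\tan\varphi .$$
Hence $h$ is Lipschitz with constant $\tan\varphi$. Fix $\lambda>1$ with $\lambda M_p<\min\{1,t\}$, and let $\Gamma$ be the closed curve formed by the points $\mu=x\pm i\lambda h(x)$. On $\Gamma$,
$$d(\mu,\Sigma(0))\ge(\lambda-1)h(x)\cos\varphi\ge c|1-\mu^2|.$$
Each point of $\Gamma$ lies in some $E[a(s),\lambda b(s)]$. By Lemma 2.1, both $|\mu|<1$ and $r_\beta(\mu)<1$ on $\Gamma\setminus\{\pm1\}$.

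For $0<\varepsilon<1$, the spectrum of $\varepsilon Q$ lies inside $\Gamma$. By Theorem 3.1(1), its resolvent on $\Gamma$ has norm at most $1/d(\mu,\varepsilon\Sigma(0))\le1/d(\mu,\Sigma(0))$. Apply Cauchy's formula and let $\varepsilon\to1$. For every polynomial $\psi$, we obtain
$$\|\psi(Q)\|_p\le C\int_\Gamma\frac{|\psi(\mu)|}{|1-\mu^2|}\,|d\mu| .\tag{12}$$

Choose integers $m_n\ge0$ of the parity of $n$ with $|m_n-n/t|\le1$, and set $e_n(\mu):=q_n(\mu)-q_n(1)\mu^{m_n}$. We claim that
$$\|e_n(Q)\|_p=O(1/n).\tag{13}$$
On $\Gamma$, outside fixed neighbourhoods of $\pm1$, the polynomial $e_n$ is exponentially small. By parity, it suffices to consider $\mu\in\Gamma$ with $\tau:=|1-\mu|$ small. There $\operatorname{Re}(1-\mu)\ge c\tau$.

The roots (3) are analytic near $1$, with $\zeta_+(1)=1$, $\zeta_+'(1)=1/t$ and $\zeta_-(1)=\rho$. In particular, $|\zeta_-|\le r_0$ near $1$, for some $r_0\in\,]0,1[$. Write
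$$e_n=\left[\frac{\zeta_+^{n+1}}{\zeta_+-\zeta_-}-\frac{\mu^{m_n}}{1-\rho}\right]-\left[\frac{\zeta_-^{n+1}}{\zeta_+-\zeta_-}-\frac{\rho^{n+1}\mu^{m_n}}{1-\rho}\right].$$
The second bracket vanishes at $1$, and its derivative on the segment $[\mu,1]$ is $O(nr_0^n)$. It is therefore $O(nr_0^n\tau)$.

For the first bracket, both $(n+1)\log\zeta_+$ and $m_n\log\mu$ equal $-\frac nt(1-\mu)+O(\tau+n\tau^2)$. For small $\tau$, their real parts are at most $C-cn\tau$. Also, $\zeta_+-\zeta_-=1-\rho+O(\tau)$. The first bracket is thus $O\big((\tau+n\tau^2)e^{-cn\tau}\big)$. Since $\int_0^\infty(1+n\tau)e^{-cn\tau}d\tau=O(1/n)$, (12) gives (13).

By (5) and (13), there are integers $i_k,j_k\to\infty$ such that
$$S_kz=q_{2k}(1)\,(P_UP_V)^{i_k}P_Uz-\rho\,q_{2k-1}(1)\,(P_UP_V)^{j_k}z+R_k,\qquad\|R_k\|_p\le\frac{C\|z\|_p}{k}.$$
As $p>1$, we have $\sum_k\|R_k\|_p^p<\infty$. Hence $R_k\to0$ in $L^p$ and almost surely. Finally, $q_n(1)\to1/(1-\rho)$, and Fact 2.1 gives the result.

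(2) Now $t<M_p$. Pick $y\in\,]t,M_p[$ and put $\mu=iy$. By Lemma 2.1, we can label the roots so that $|\zeta_+|>1>|\zeta_-|$. Then
$$\psi_k(\mu)=\frac{\zeta_+^{2k}(\zeta_+-\rho\mu)-\zeta_-^{2k}(\zeta_--\rho\mu)}{\zeta_+-\zeta_-}$$
grows exponentially, because $|\rho\mu|<1$.

If $p<2$, let $z$ be the nowhere vanishing function $u$ of Lemma 2.3. Since $\psi_k$ is even, Proposition 2.1 gives $S_kz=\psi_k(\mu)z$. If $p>2$, the operator $S_kP_U$ is its own transpose, so $\|S_kP_U\|_p=\|S_kP_U\|_{p'}\ge|\psi_k(\mu)|$. The uniform boundedness principle finishes the proof. ∎

**Remark 3.1.** Since $M_p\to0$ as $p\to2$, the shadows $S_kz$ of any $z\in L^2$ converge almost surely for every $\beta\in\,]0,1[$.

**Remark 3.2.** The instability is also visible in $\mathbb R^n$. For the geometric pair, finitely supported functions are dense in $L^p$, and $S_k$ enlarges a support by at most $2k+1$ sites on each side. Truncating the space shows that, for $\beta>1/(1+M_p)$, the supremum of $\|S_k\|_p$ over finite probability spaces grows exponentially in $k$. By [2], the method still converges on each of these spaces.

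## 4 Comparison with other projection methods

Since $Q^2=\operatorname{diag}(P_UP_V,P_VP_U)$, Theorem 3.1 shows that the exact worst-case rate of AP in $L^p$ is $a_\theta^2$. This is strictly smaller than the bound $(\cos\theta)^{2(1-\delta)}$ given by Riesz–Thorin interpolation.

The Douglas–Rachford (DR) operator is $T_{\alpha,1}$. The derivation of (10) remains valid for $\beta=1$. The proof of Theorem 3.3(4) then shows that, for small $\theta$, the pair of Theorem 3.1(3) gives DR a spectral radius greater than one in $L^p$, for every $\alpha\in\,]0,1]$.

The identity between the shadows of AAMR and GAP in [2, Theorem 4.1] is purely algebraic. Hence Theorem 3.4 also holds for the shadows of GAP with $\alpha=1$ and both relaxation parameters equal to $2\beta$.

Table 1 collects the rates for small angles. Its fourth row is the expansion of the minimum in Theorem 3.3(2), and its last row is proved below.

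| Method | Rate in $L^2$ | Worst-case rate in $L^p$ |
|---|---|---|
| AP | $1-\theta^2$ | $1-(1-\delta^2)\theta^2$ |
| DR, $\alpha=\frac12$ | $1-\theta^2/2$ | greater than $1$ |
| AAMR, parameters (2) | $1-2\theta$ | greater than $1$ |
| AAMR, $\alpha=1$ and best $\beta$ | $1-2\theta$ | $1-(1-\delta^2)\theta^2/M_p$ |
| Restarted AAMR, varying $\beta$ | – | $1-\Theta\big(\theta^{\pi/(\pi-\varphi)}\big)$ |

*Table 1: Leading terms of the rates as $\theta\to0$.*

For example, if $p=4$, then $M_4=\sqrt2/4$ and $\theta_4=\pi/3$. The threshold in Theorem 3.4 is $\beta\approx0.739$. The parameters (2) are optimal for angles of at least $60^\circ$, and they can diverge for angles below $20.7^\circ$. The exponent in the last row is $6/5$.

### 4.1 Optimal acceleration by restarting

Write $S_k^\beta$ and $\psi_k^\beta$ to show the dependence on $\beta$. Since $GS^\beta_k=G$, we may stop AAMR, replace $z$ by the current shadow, and start again from $0$ with another parameter, without changing the solution. A suitable cycle of such runs is as fast, up to a constant factor, as any linear method.

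**Theorem 4.1.** Let $\kappa:=\frac{\pi}{2(\pi-\varphi)}\in\,]\frac12,1[$. The following hold for all sufficiently small $\theta>0$.

1. There are integers $k,N$ and parameters $\beta_1,\dots,\beta_N\in\,]0,1[$, depending only on $p$ and $\theta$, such that $L:=S_k^{\beta_N}\cdots S_k^{\beta_1}$ satisfies
$$\limsup_{j\to\infty}\|L^j-G\|_p^{1/(jkN)}\le1-c\,\theta^{2\kappa}$$
for every pair in $\mathcal P(\theta)$.
2. For the pair of Theorem 3.1(3), every linear combination $L$ of products of at most $n\ge1$ factors $P_U,P_V$ satisfies
$$\|L-G\|_p\ge\tfrac12\exp(-Cn\,\theta^{2\kappa}).$$

*Proof.* Abbreviate $\xi:=\xi_\theta$, which is of order $\theta^2$.

(1) We first construct a distribution of parameters under which the mean of $r_\beta$ is small on all of $\Sigma(\theta)$. Let $\mu\in\Sigma(\theta)$ and $m:=1-\mu^2$. Then $|m|\ge\xi$ and $|\arg m|\le\varphi$. By evenness, assume that $\operatorname{Re}\mu\ge0$, so that $|1-\mu|\le|m|$.

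Take square roots with nonnegative real part, and put $D:=\sqrt{t^2-m}-t$. Since $D(D+2t)=-m$ and $|D+2t|\ge\max\{|D|,t\}$, we have $|D|^2\le|m|$ and $|D|\le|m|/t$. By (3) and the inequality $|1+w|\le1+\operatorname{Re}w+\frac12|w|^2$,
$$r_\beta(\mu)\le\Big|1+\frac D{1+t}\Big|+|m|\le1+\frac{\operatorname{Re}D}{1+t}+\frac32|m| .\tag{14}$$

We shall use the identity
$$\int_0^\infty\operatorname{Re}\big(\sqrt{\tau^2+w}-\tau\big)\,\tau^{2\kappa-2}\,d\tau=C_\kappa\operatorname{Re}(w^\kappa),\qquad C_\kappa>0.\tag{15}$$
The integral converges because $\frac12<\kappa<1$. Without the real parts, the identity holds for $w>0$ by scaling, and on $\mathbb C\,\setminus\,]{-\infty},0]$ by analytic continuation. The real parts extend to all $w$ by continuity.

Define $\varepsilon\in\,]0,\frac12[$ by $(2\varepsilon)^{1-\kappa}=\frac12$, and let $h:=\varepsilon\xi$. Since $|\arg(-m)|\ge\pi-\varphi$, the choice of $\kappa$ gives $\operatorname{Re}((-m)^\kappa)\le0$. The segment from $-m$ to $h-m$ stays at distance at least $\xi/2$ from $0$. Therefore
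$$\operatorname{Re}\big((h-m)^\kappa\big)\le h(\xi/2)^{\kappa-1}=\tfrac12h^\kappa.\tag{16}$$

Set $t(\tau):=\sqrt{\tau^2+h}$. Let $\nu$ be the image of the measure $(1+t(\tau))\tau^{2\kappa-2}d\tau$ on $[0,1]$ under the map $\tau\mapsto\beta=1/(1+t(\tau))$. Its mass is at most $3/(2\kappa-1)$. With $t=t(\tau)$, formulas (15) and (16) give
$$\int_0^\infty\operatorname{Re}D\;\tau^{2\kappa-2}d\tau=C_\kappa\big(\operatorname{Re}((h-m)^\kappa)-h^\kappa\big)\le-\tfrac12C_\kappa h^\kappa .$$
The part of this integral over $[1,\infty[$ has modulus at most $|m|/(2-2\kappa)$. By (14),
$$\int(r_\beta(\mu)-1)\,d\nu(\beta)\le-\tfrac12C_\kappa h^\kappa+C|m| .$$

By Lemma 2.2(4), $r_{1/2}(\mu)-1=|\mu|-1\le-c|m|$. We can thus cancel the term $C|m|$ by adding to $\nu$ an atom at $\beta=\frac12$, whose mass depends only on $p$. After normalizing, we obtain a probability measure on a compact subinterval of $]0,1[$ under which the mean of $r_\beta(\mu)$ is at most $1-2c_0\xi^\kappa$, for all $\mu\in\Sigma(\theta)$. Here $c_0>0$ depends only on $p$.

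By uniform continuity, we can approximate this measure by the uniform distribution on a finite list $\beta_1,\dots,\beta_N$, so that the mean remains at most $1-c_0\xi^\kappa$. The arithmetic–geometric mean inequality and (4) yield
$$\max_{\Sigma(\theta)}\prod_{i=1}^N|\psi_k^{\beta_i}|^{1/(kN)}\le(4k+1)^{1/k}(1-c_0\xi^\kappa)^2\le1-c_0\xi^\kappa$$
for large $k$.

Finally, $L^j-G=L^{j-1}(L-G)$, and the range of $L-G$ lies in $L^p(\mathcal U)\cap\ker G$. By Proposition 2.1, $L$ acts there as $\prod_i\psi_k^{\beta_i}(Q)$. The assertion follows from Theorem 3.1(2), the spectral mapping theorem and Gelfand's formula.

(2) The transpose of $L$ has the same form, so we may assume that $p<2$. On $L^p(\mathcal U)$, the operator $P_UL$ acts as $\psi(Q)$, for an even polynomial $\psi$ of degree at most $n+1$. Testing on the constants and on the eigenfunctions of Lemma 2.3 gives
$$\|L-G\|_p\ge\max\Big\{|\psi(1)-1|,\ \max_{\Sigma(\theta)}|\psi|\Big\}.\tag{17}$$
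We may therefore assume that $|\psi(1)|\ge\frac12$.

For $0<s\le1$, the number $x=1-a(s)^2$ is of order $s^2$, and Lemma 2.2(3) gives $\tan\varphi(s)\ge\tan\varphi-C_1x$. Let $x_1:=1-a(1)^2$. Using the points of tangency for $s\in[s_\theta,1]$, we see that $\Sigma(\theta)$ contains
$$\{1-x+iy:\ \xi\le x\le x_1,\ |y|\le x\tan\varphi-C_1x^2\}.$$

Put $\ell:=\min\{x_1/2,\ \sin\varphi/(2C_1)\}$, and take $\theta$ so small that $\xi\le\ell$. Let $\Lambda$ be the lens with vertices $1-\xi-\ell$ and $1-\xi$, bounded by the two circular arcs that meet the real axis at the angle $\varphi$. These arcs have curvature $2\sin\varphi/\ell\ge4C_1$. Thus the half-height of $\Lambda$ above the point $1-\xi-u$, for $0\le u\le\ell$, is at most
$$u\tan\varphi-2C_1u^2\le(\xi+u)\tan\varphi-C_1(\xi+u)^2 .$$
Hence $\Lambda\subseteq\Sigma(\theta)$.

The exterior map of $\Lambda$ is
$$\Phi(\mu)=\frac{1+w}{1-w},\qquad w=\Big(\frac{\mu-1+\xi}{\mu-1+\xi+\ell}\Big)^{\kappa}.$$
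Indeed, the inner fraction maps the exterior of $\Lambda$ onto the sector $|\arg|<\pi-\varphi$, and the power maps that sector onto the right half-plane. At $\mu=1$, we have $w=(\xi/(\xi+\ell))^\kappa\le2^{-\kappa}$, so $\log\Phi(1)\le C\xi^\kappa$. Fact 2.2 gives
$$\max_\Lambda|\psi|\ge\tfrac12\exp\big(-C(n+1)\xi^\kappa\big),$$
and (17) completes the proof. ∎

## 5 Conclusions

For two conditional expectations, the square-root acceleration found in [2] is special to $p=2$. In every other $L^p$ with $1<p<\infty$, the interval of cosines widens into the convex set $\Sigma(\theta)$. Its half-height, which equals $M_p$ for small angles, limits the reflection parameter when $\alpha=1$ and reduces the gain over alternating projections to the factor $1/M_p$. Its limiting corner at $1$ fixes the best exponent available to any linear method, and restarted AAMR attains that exponent.

Three questions remain open. Theorem 3.4 does not decide the single value $\beta=1/(1+M_p)$. For $\theta<\theta_p$, we have not minimized (8) jointly in $\alpha$ and $\beta$, although Theorem 3.3 gives the order of the gap between the minimum and $1$ as $\theta\to0$. Finally, Theorem 4.1(1) concerns the asymptotic rate and gives no bound on the length of the restart cycle.
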